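# THE HOMOLOGY OF APPROXIMATE WEAK AND PROPER SUBDIFFERENTIALS OF THE DIFFERENCE OF TWO VECTOR CONVEX MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the shapes of the approximate weak and proper subdifferentials of the difference of two vector convex mappings (DC) from $\mathbb R^n$ to $\mathbb R^m$. Here $m\ge2$, the ordering cone is any closed pointed convex cone with nonempty interior, and $N=n(m-1)$. For subdifferentials having the homotopy type of a finite complex, we determine all possible integral homology groups. They vanish in degrees at least $N$, they are free in degrees $0$, $N-2$ and $N-1$, and there is no other restriction. The same holds for the associated intersections of star differences. We also describe all nonempty approximate weak subdifferentials of finite DC mappings. Moreover, every nonempty closed subset of the sphere $\mathbb S^{n-1}$, and every nonempty compact polyhedron of dimension at most $N/5-1$, is homeomorphic to a set that is both a weak and a proper subdifferential. Applications to constrained DC programming and to multiobjective fractional programming are given.

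**Keywords.** Approximate Pareto subdifferential; DC programming; Homology; Star difference; Vector optimization.

**2020 Mathematics Subject Classification.** 90C29, 49J52, 55N05.

## 1. Introduction

The approximate subdifferential of a real function is a convex set, whether or not the function is convex. In [1], Martínez-Legaz and Seeger computed it for a difference of convex functions by means of the star difference $S_1\overset{*}{-}S_2:=\{A: A+S_2\subseteq S_1\}$. For vector mappings, each notion of efficiency gives its own subdifferential. In [2, 3], El Maghri and Laghdir, and then El Maghri, developed the calculus of the weak and proper subdifferentials of convex mappings, and described them as unions of convex sets indexed by linear scalarizations. In [4], El Maghri characterized approximate weak efficiency for a difference of mappings; see also [5]. In [6], Ammar et al. treated the strong subdifferential of a difference.

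Our starting point is the work of Ed-dahdah et al. [7]. For convex mappings $K_1,K_2$ and $\sigma\in\{w,p\}$, they compare the weak or proper subdifferential $\partial^\sigma_\varepsilon(K_1-K_2)(x_0)$ with the set

$$D^\sigma_\varepsilon(K_1,K_2)(x_0):=\bigcap_{\mu\in W_+}\Big(\partial^\sigma_{\mu+\varepsilon}K_1(x_0)\overset{*}{-}\partial^s_\mu K_2(x_0)\Big),\tag{1.1}$$

where $W_+$ is the ordering cone. For finite convex mappings and $\varepsilon\in W_+$, the sets $\partial^\sigma_{\mu+\varepsilon}K_1(x_0)$ are star-shaped (Proposition 2.1). Thus (1.1) is an intersection of translates of star-shaped sets, whereas its scalar model is an intersection of convex sets. We ask how much of the convexity survives: *which shapes can the subdifferential of a DC mapping, or the set (1.1), have?*

For mappings from $\mathbb R^n$ to $\mathbb R^m$, $m\geq 2$, these sets lie in a space of dimension $nm$, but the answer is governed by $N=n(m-1)$. Our main result, Theorem 4.2, concerns the sets that have the homotopy type of a finite complex. It says that their homology vanishes in degrees $q\ge N$, is free in degrees $0$, $N-2$ and $N-1$, and is otherwise arbitrary. The answer is the same for every closed pointed convex cone with nonempty interior, for both values of $\sigma$, and for both sets. We do not use the equality between the two sets stated in [7]. We also obtain results up to homeomorphism, but we do not classify all homotopy types.

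We have not found this question in the literature. The topology of sets of efficient *solutions* has been studied at length; see, e.g., [8, 9, 10]. Here the solution is fixed and its linear perturbation varies. Geometrically, a weak subdifferential is a set of linear subspaces avoiding an obstacle. This is reminiscent of the convexity of sets of flats of Goodman and Pollack [11], and of the study of spaces of line transversals [12, 13]. Two of our tools have earlier sources. Translation along an interior vector of the cone underlies the scalarization of Gerth and Weidner [14]. Complexes lying between two consecutive skeleta, and their torsion, appear in [15, 16].

The plan is as follows. Section 2 fixes the notation. Section 3 constructs DC mappings with a prescribed subdifferential. Section 4 classifies the homology groups, and Section 5 deals with homeomorphism types. Section 6 contains the applications.

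## 2. Preliminaries

Throughout, $X=\mathbb R^n$ and $W=\mathbb R^m$ carry their Euclidean norms, $n\ge1$, $m\ge2$, and $N:=n(m-1)$. The cone $W_+\subset W$ is closed, convex and pointed, and we fix $e\in\operatorname{int}W_+$. We write $y\le_{W_+}y'$ when $y'-y\in W_+$. A mapping $K:X\to W$ is $W_+$-convex if $w^*\circ K$ is convex for every $w^*$ in the dual cone $W_+^*$. As $W_+^*$ has nonempty interior, such a mapping is locally Lipschitz.

A convex cone $C\ne W$ is *dilating* if $W_+\setminus\{0\}\subseteq\operatorname{int}C$. The intersection of two dilating cones is dilating. For $K:X\to W\cup\{+\infty_W\}$, $x_0\in\operatorname{dom}K$, $\varepsilon\in W$ and $A\in L(X,W)$, put

$$r_A(x):=K(x)-K(x_0)-A(x-x_0)+\varepsilon,\qquad x\in\operatorname{dom}K.$$

The strong, weak and proper $\varepsilon$-subdifferentials are defined by

- $A\in\partial^s_\varepsilon K(x_0)$ if $r_A(x)\in W_+$ for all $x$;
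- $A\in\partial^w_\varepsilon K(x_0)$ if $r_A(x)\notin-\operatorname{int}W_+$ for all $x$;
- $A\in\partial^p_\varepsilon K(x_0)$ if there is a dilating cone $C$ such that $r_A(x)\notin-\operatorname{int}C$ for all $x$.

The last definition agrees with that of [7], as one sees by replacing $C$ with $\operatorname{int}C\cup\{0\}$. If $C=W_+$ or $C$ is dilating, then

$$y\notin-\operatorname{int}C,\quad y\le_{W_+}y'\quad\Longrightarrow\quad y'\notin-\operatorname{int}C.\tag{2.1}$$

Clearly $\partial^p_\varepsilon\subseteq\partial^w_\varepsilon$, and hence $D^p_\varepsilon\subseteq D^w_\varepsilon$. For finite $K_1,K_2$, adding the inequality that defines $\partial^s_\mu K_2(x_0)$ and using (2.1) gives

$$\partial^\sigma_\varepsilon(K_1-K_2)(x_0)\subseteq D^\sigma_\varepsilon(K_1,K_2)(x_0),\qquad\sigma\in\{w,p\}.\tag{2.2}$$

The convex case is elementary.

**Proposition 2.1.** *If $K:X\to W$ is $W_+$-convex, $\varepsilon\in W_+$ and $\sigma\in\{w,p\}$, then $\partial^\sigma_\varepsilon K(x_0)$ is nonempty and star-shaped.*

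*Proof.* At a point of differentiability, the Jacobian of $K$ is a strong subgradient. By Rademacher's theorem, a limit of such Jacobians gives $A_0\in\partial^s_0K(x_0)$. Then $r_{A_0}$ takes its values in $W_+$, so $A_0\in\partial^\sigma_\varepsilon K(x_0)$. For $0<t\le1$, we have $t\,r_A\le_{W_+}r_{tA+(1-t)A_0}$, and (2.1) concludes the proof. $\square$

Homology and cohomology have integer coefficients. We denote reduced singular homology by $\widetilde H_q$ and Čech cohomology by $\check H^q$. A nonempty space is of *finite type* if it has the homotopy type of a finite CW complex. We shall use the Vietoris–Begle theorem and Alexander duality in the following forms.

**Theorem 2.1.** ([17, Chapter 6]) *Let $\pi:T\to P$ be a continuous surjection between compact metric spaces whose fibers are contractible. Then $\pi$ induces isomorphisms $\check H^q(P)\cong\check H^q(T)$ for all $q$.*

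**Theorem 2.2.** ([17, Chapter 6]) *If $P\subset\mathbb R^N$ is compact, then $\check H^q(P)\cong\widetilde H_{N-q-1}(\mathbb R^N\setminus P)$. In particular, $\check H^q(P)=0$ for $q\ge N$, and $\check H^{N-1}(P)$ is free.*

## 3. DC Mappings with a Prescribed Approximate Subdifferential

In this section, we describe the weak subdifferentials of finite DC mappings and derive the criterion used in all our constructions.

Let $C=W_+$ or let $C$ be dilating. A closed cone $M\subset X\times W$, containing the origin and not necessarily convex, is called *$C$-lower* if

$$M-(\{0\}\times C)\subseteq M\qquad\text{and}\qquad(0,e)\notin M.$$

We denote by $\mathcal L(M)$ the set of all $A\in L(X,W)$ whose graph lies in $M$.

**Lemma 3.1.** *Let $M$ be $C$-lower. There is a mapping $\Phi:X\to W$ such that $\Phi(0)=0$, $\Phi+\|\cdot\|^2e$ is $W_+$-convex and, for every $\varepsilon\in W_+$:*

(i) *if $A\in\mathcal L(M)$, then $\Phi(x)-Ax+\varepsilon\notin-\operatorname{int}C$ for all $x$;*

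(ii) *if $A\notin\mathcal L(M)$, then $\Phi(x)-Ax+\varepsilon\in-\operatorname{int}W_+$ for some $x$.*

*Proof.* The complement $U$ of $M$ is open, invariant under positive scaling, and satisfies $U+(\{0\}\times C)\subseteq U$. Since $(0,e)\in U$, there is $R>0$ such that $(x,R\|x\|e)\in U$ for all $x\neq0$. Choose a dense sequence $(u_k,y_k)$ in $\{(u,y)\in U:\|u\|=1\}$ in which every term is repeated infinitely often.

Take $\delta_k\in(0,1/2)$ such that $(u,y_k)\in U$ whenever $\|u-u_k\|\le\delta_k$, and take $\rho_k\ge0$ with $y_k\le_{W_+}\rho_ke$. Let $\alpha_k,\beta_k:X\to[0,1]$ be smooth and supported in the ball of center $u_k$ and radius $\delta_k$, with $\beta_k(u_k)=1$ and $\alpha_k=1$ on the support of $\beta_k$. Set

$$\Phi_k(u):=(1-\beta_k(u))\big(R\|u\|+\rho_k\alpha_k(u)\big)e+\beta_k(u)y_k.$$

If $\beta_k(u)=0$, then $R\|u\|e\le_{W_+}\Phi_k(u)$. Otherwise $\|u-u_k\|\le\delta_k$ and $y_k\le_{W_+}\Phi_k(u)$. Hence $(u,\Phi_k(u))\in U$ for all $u\ne0$.

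The mapping $\Theta_k:=\Phi_k-R\|\cdot\|e$ is smooth and supported in $\{1/2<\|u\|<3/2\}$. Choose $t_k\ge1$ with $t_{k+1}\ge4t_k$, and so large that

$$t_k^{-1}\,\Theta_k''(u)(v,v)+2\|v\|^2e\in W_+\qquad\text{for all }u,v\in X.\tag{3.1}$$

Define

$$\Phi(x):=R\|x\|e+\sum_kt_k\Theta_k(x/t_k).$$

The supports of the terms of the sum are disjoint and form a locally finite family. By (3.1), $\Phi+\|\cdot\|^2e$ is $W_+$-convex. Moreover, $\Phi(0)=0$, $\Phi(t_ku_k)=t_ky_k$, and $(x,\Phi(x))\in U$ for $x\ne0$.

Suppose that $Ax\in\Phi(x)+\varepsilon+\operatorname{int}C$. Then $x\ne0$, because $\varepsilon\in C\ne W$. Thus $(x,Ax)\in U$, which proves (i).

If $A\notin\mathcal L(M)$, then $(u,Au)\in U$ for some unit vector $u$. Hence the relatively open set

$$\{(u,y)\in U:\|u\|=1,\ y-Au\in-\operatorname{int}W_+\}$$

is nonempty. It contains a term $(u_k,y_k)$. For a sufficiently late repetition of this term,

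$$\Phi(t_ku_k)-A(t_ku_k)+\varepsilon=t_k\big(y_k-Au_k+\varepsilon/t_k\big)\in-\operatorname{int}W_+.$$

This proves (ii). $\square$

**Theorem 3.1.** *For a nonempty set $S\subseteq L(X,W)$, the following are equivalent:*

(i) *$S=\partial^w_\varepsilon(K_1-K_2)(x_0)$ for some $W_+$-convex $K_1,K_2:X\to W$, $x_0\in X$ and $\varepsilon\in W$;*

(ii) *$S=\mathcal L(M)$ for some $W_+$-lower cone $M$.*

*Proof.* Lemma 3.1 shows that (ii) implies (i), with $K_2=\|\cdot\|^2e$ and $K_1=\Phi+K_2$. Conversely, put $\Psi(x):=(K_1-K_2)(x_0+x)-(K_1-K_2)(x_0)+\varepsilon$ and

$$M:=\{(x,y): ty-\Psi(tx)\notin\operatorname{int}W_+\ \text{ for all }t>0\}.$$

This cone is closed because $\Psi$ is continuous, and it is stable under subtraction of $\{0\}\times W_+$. It omits $(0,e)$, since $te-\varepsilon\in\operatorname{int}W_+$ for large $t$. By definition, $\mathcal L(M)=S$. In particular, $M$ contains the origin. $\square$

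**Definition 3.1.** A set $S\subseteq L(X,W)$ is *realizable* if there is a $W_+$-convex $K_1:X\to W$ with $K_1(0)=0$ such that, for $K_2=\|\cdot\|^2e$,

$$S=\partial^\sigma_\varepsilon(K_1-K_2)(0)=D^\sigma_\varepsilon(K_1,K_2)(0)\qquad\text{for all }\varepsilon\in W_+\text{ and }\sigma\in\{w,p\}.$$

Choose a basis of $W^*$ inside $\operatorname{int}W_+^*$, and use it as a system of coordinates on $W$. In these coordinates the orthant $\mathbb R^m_+$ is a dilating cone. Unless stated otherwise, matrices $A=(a_{ij})$ are written in these coordinates and $\le$ denotes the componentwise order. For $S\subseteq L(X,W)$, put

$$\widehat S:=\{A:\text{ for every }x\in X\text{ there is }A'\in S\text{ with }Ax\le A'x\}\supseteq S.$$

Let $\xi_1,\dots,\xi_n$ be the canonical basis of $X$, and $\xi:=\xi_1+\dots+\xi_n$. Taking $x=\pm\xi_j$, we see that

$$\inf_{A'\in S}a'_{ij}\le a_{ij}\le\sup_{A'\in S}a'_{ij}\qquad\text{for all }A\in\widehat S.\tag{3.2}$$

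**Corollary 3.1.** *Every nonempty compact set $S$ with $\widehat S=S$ is realizable.*

*Proof.* The set $M:=\{(x,y):y\le A'x\text{ for some }A'\in S\}$ is closed because $S$ is compact. It is an $\mathbb R^m_+$-lower cone, and $\mathcal L(M)=\widehat S=S$. Take $\Phi$ from Lemma 3.1 and put $K_1:=\Phi+K_2$. As $\mathbb R^m_+$ is dilating, $\partial^p_\varepsilon\Phi(0)=\partial^w_\varepsilon\Phi(0)=S$ for every $\varepsilon\in W_+$.

By (2.2) and $D^p_\varepsilon\subseteq D^w_\varepsilon$, it remains to prove that each $A\in D^w_\varepsilon(K_1,K_2)(0)$ belongs to $S$. For $z\in X$ and $\mu=\|z\|^2e$, the operator $B=2\langle z,\cdot\rangle e$ lies in $\partial^s_\mu K_2(0)$. So $A+B\in\partial^w_{\mu+\varepsilon}K_1(0)$. At the point $z$, this reads $\Phi(z)-Az+\varepsilon\notin-\operatorname{int}W_+$. Hence $A\in\partial^w_\varepsilon\Phi(0)=S$. $\square$

**Remark 3.1.** The proof of [7, Theorem 3.1] ends with a single $w^*\in W_+^*\setminus\{0\}$ such that $w^*\circ A$ is a $\langle w^*,\varepsilon\rangle$-subgradient of $w^*\circ(K_1-K_2)$. The multiplier obtained there depends on $\mu$ and on the chosen strong subgradient, and a single one need not exist. Indeed, if it exists, then $A+B$ is a weak $\varepsilon$-subgradient whenever $w^*\circ B=0$, so the weak subdifferential is unbounded. Thus no element of a compact realizable set comes from a linear scalarization.

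Nontrivial topology already appears for very simple data.

**Example 3.1.** In the natural coordinates, let $W_+=\mathbb R^m_+$, $m\geq n+1$, $K_1=0$ and $K_2(x)=(\|x\|,\dots,\|x\|)$. If $a_1,\dots,a_m$ are the rows of $A$, then

$$\partial^w_0(K_1-K_2)(0)=\{A:\varrho(A)\ge1\},\qquad\varrho(A):=\min_{\|x\|=1}\max_i\langle a_i,x\rangle.$$

By scaling, this set is a deformation retract of $\{\varrho>0\}$, which consists of the matrices whose rows contain the origin in the interior of their convex hull. Subtracting $t$ times the mean row from every row, $0\le t\le1$, deforms the latter set onto the matrices of rank $n$ whose rows sum to zero. So the subdifferential has the homotopy type of the Stiefel manifold of orthonormal $n$-frames in $\mathbb R^{m-1}$. For $m=n+1$, this is the orthogonal group $O(n)$.

## 4. Homology of the Approximate Weak and Proper Subdifferentials

In this section, we prove our main result. We say that a sequence $(G_q)_{q\ge0}$ of finitely generated abelian groups satisfies $(\mathcal H_N)$ if

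$$(\mathcal H_N)\qquad G_q=0\ \text{ for }q\ge N,\qquad G_q\ \text{ is free for }q=0\text{ and for }q\ge N-2.$$

The necessity of this condition requires no convexity of the mappings.

**Theorem 4.1.** *Let $\sigma\in\{w,p\}$ and $\varepsilon\in W$. Let $S$ be $\partial^\sigma_\varepsilon K(x_0)$ for an arbitrary mapping $K:X\to W\cup\{+\infty_W\}$, or $D^\sigma_\varepsilon(K_1,K_2)(x_0)$ for arbitrary mappings $K_1,K_2$ finite at $x_0$. If $S$ is of finite type, then $(\widetilde H_q(S))_{q\ge0}$ satisfies $(\mathcal H_N)$.*

*Proof.* Consider the natural projection

$$\pi:L(X,W)\to L(X,W/\mathbb Re)\cong\mathbb R^N.$$

Its fibers are affine spaces of dimension $n$. We claim that $S$ meets each fiber in a convex set. This property is preserved by translations and intersections, so it suffices to treat $S=\partial^\sigma_\varepsilon K(x_0)$.

Let $A_0,A_1\in S$ with $\pi(A_0)=\pi(A_1)$, and let $A$ lie between them. There is a single cone $C$ such that $r_{A_0}$ and $r_{A_1}$ avoid $-\operatorname{int}C$. It is $W_+$ if $\sigma=w$, and the intersection of two dilating cones if $\sigma=p$. For each $x$, the point $r_A(x)$ lies on the segment $[r_{A_0}(x),r_{A_1}(x)]$, which is parallel to $e$. Hence $r_{A_i}(x)\le_{W_+}r_A(x)$ for some $i\in\{0,1\}$. By (2.1), $A\in S$, and the claim follows.

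Now let $Q$ be a finite complex and let $f:Q\to S$ be a homotopy equivalence. Let $T$ be obtained from $f(Q)$ by taking the convex hull in each fiber of $\pi$. The claim gives $T\subseteq S$. By Carathéodory's theorem, $T$ is the set of convex combinations of $n+1$ points of $f(Q)$ having the same image under $\pi$. So $T$ is compact. Theorem 2.1 gives $\check H^q(T)\cong\check H^q(\pi(T))$.

The identity of $Q$ factors through $T$ up to homotopy, so $H^q(Q)$ is a direct summand of $\check H^q(T)$. By Theorem 2.2, $H^q(Q)=0$ for $q\ge N$, and $H^{N-1}(Q)$ is free. The universal coefficient formula

$$H^q(Q)\cong\operatorname{Hom}(H_q(Q),\mathbb Z)\oplus\operatorname{Ext}(H_{q-1}(Q),\mathbb Z)$$

shows that $H_q(Q)$ has rank zero for $q\ge N$ and has no torsion for $q\ge N-2$. Finally, $\widetilde H_0$ is always free. $\square$

For the converse, we need four lemmas. Let $\Pi=\prod_{i=1}^N[\alpha_i,\beta_i]$ be a box with $\alpha_i<\beta_i$. A *ridge set* is a set

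$$P=\{b\in\Pi:g(b)\le0\},\qquad g(b)=\sum_{i=1}^Nh_i(b_i)+\psi\Big(\sum_{i=1}^Nb_i\Big),\tag{4.1}$$

where $h_i,\psi:\mathbb R\to\mathbb R$ are continuous with finitely many affine pieces, and $g<0$ at the corners $\alpha=(\alpha_i)$ and $\beta=(\beta_i)$.

**Lemma 4.1.** *Every ridge set in $\mathbb R^N$ is homotopy equivalent to a realizable compact polyhedron.*

*Proof.* Index the $N$ coordinates by the pairs $(i,j)$ with $i<m$ and $j\le n$. Let $b(A)$ be formed by the first $m-1$ rows of $A$, and let $s(A)$ be the sum of the entries of $b(A)$. Let $\Lambda$ be a common Lipschitz constant of the functions $h_{ij}$ and $\psi$. Put

$$\varphi_j(A):=a_{mj}+\sum_{i<m}\big(\Lambda a_{ij}+h_{ij}(a_{ij})\big),\qquad\varphi_0(A):=\sum_ja_{mj}+\Lambda s(A)-\psi(s(A)),$$

and

$$S:=\{A:\ b(A)\in\Pi,\ \ \varphi_j(A)\le0\ (1\le j\le n),\ \ \varphi_0(A)\ge0\}.$$

This is a compact polyhedron. We have

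$$\sum_{j=1}^n\varphi_j(A)-\varphi_0(A)=g(b(A)),$$

so $b$ maps $S$ into $P$. Choosing the last row so that $\varphi_1=\dots=\varphi_n=0$ gives a continuous section $P\to S$. The fibers of $b$ in $S$ are convex, so $S$ deformation retracts linearly onto the image of this section.

Let $A\in\widehat S$. By (3.2), $b(A)\in\Pi$. For $j\geq1$, $\varphi_j(A)$ is a nondecreasing function of the vector $A\xi_j$, so the choice $x=\xi_j$ gives $\varphi_j(A)\le0$. Similarly, $\varphi_0(A)$ is a nondecreasing function of $A\xi$, so the choice $x=-\xi$ gives $\varphi_0(A)\ge0$. Thus $\widehat S=S$, and Corollary 3.1 applies. $\square$

**Lemma 4.2.** *If $P_1,P_2$ are ridge sets in $\mathbb R^N$, then there is a ridge set $P$ with $\widetilde H_q(P)\cong\widetilde H_q(P_1)\oplus\widetilde H_q(P_2)$ for all $q$.*

*Proof.* Let $(\Pi_1,g_1)$ and $(\Pi_2,g_2)$ define the two sets. Translate so that the upper corner of $\Pi_1$ and the lower corner of $\Pi_2$ are the origin. Multiply $g_2$ by a positive constant so that $g_1(0)=g_2(0)$. By moving constants into the functions $\psi$, we may assume that all the functions $h_i$ vanish at $0$. The two functions $\psi$ then agree at $0$.

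Use the functions of $g_1$ on $(-\infty,0]$ and those of $g_2$ on $[0,\infty)$. This yields a function $g$ of the form (4.1), equal to $g_1$ on $\Pi_1$ and to $g_2$ on $\Pi_2$. Let $\Lambda$ be a Lipschitz constant of $g$ for $\|\cdot\|_1$, and let $\Pi$ be the smallest box containing $\Pi_1\cup\Pi_2$. Put

$$J(b):=\sum_i|b_i|-\Big|\sum_ib_i\Big|,\qquad P:=\{b\in\Pi:g(b)+\Lambda J(b)\le0\}.$$

The zero set of $J$ in $\Pi$ is $\Pi_1\cup\Pi_2$. Hence $P$ is a ridge set, and $P\cap\{J=0\}=P_1\cup P_2$.

Write $b=b^+-b^-$ and $\nu:=\min(\|b^+\|_1,\|b^-\|_1)$, so that $J(b)=2\nu$. For $t\in[0,1]$, set $b_t:=b$ if $\nu=0$, and otherwise

$$b_t:=\Big(1-\frac{t\nu}{\|b^+\|_1}\Big)b^+-\Big(1-\frac{t\nu}{\|b^-\|_1}\Big)b^-.$$

Then $b_t\in\Pi$, $\|b_t-b\|_1=tJ(b)$ and $J(b_t)=(1-t)J(b)$. So $b_t$ is continuous in $(b,t)$, and $(g+\Lambda J)(b_t)\le(g+\Lambda J)(b)$. Thus $P$ deformation retracts onto $P_1\cup P_2$. These two polyhedra meet only at the origin, and the result follows. $\square$

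Now let $\Pi=\prod_{i=1}^d[0,l_i]$, with positive integers $l_i$, be subdivided into unit cubes. Let $\Pi^{(k)}$ be its $k$-skeleton. For $k\ge1$, we call a subcomplex $Q$ a *$k$-layer* in $\Pi$ if

$$\Pi^{(k-1)}\subseteq Q\subseteq\Pi^{(k)}.$$

**Lemma 4.3.** *Every $k$-layer $Q$ in a box $\Pi\subset\mathbb R^N$ is homotopy equivalent to a ridge set in $\mathbb R^N$.*

*Proof.* Let $z_\tau$ denote the center of a closed cell $\tau$. The function $f(b):=2\sum_i\operatorname{dist}(b_i,\mathbb Z)-k$ satisfies

$$f(b)=\dim\tau-k-2\|b-z_\tau\|_1\qquad\text{for }b\in\tau.$$

Choose $\lambda_i\in(0,1]$ such that $\ell(b):=\sum_i\lambda_ib_i$ is injective on the finite set of centers. Then choose a piecewise affine $1$-Lipschitz function $\psi$ with $\psi(\ell(z_\tau))<0$ if $\tau\subseteq Q$, and $\psi(\ell(z_\tau))>0$ otherwise. Put $g:=f+\psi\circ\ell$ and $P:=\{b\in\Pi:g(b)\le0\}$.

Cells of $Q$ have dimension at most $k$, and the other cells have dimension at least $k$. Therefore $g(z_\tau)<0$ if $\tau\subseteq Q$, and $g(z_\tau)>0$ otherwise. Since $\psi\circ\ell$ is $1$-Lipschitz for $\|\cdot\|_1$, the function $g$ decreases along every ray in $\tau$ issuing from $z_\tau$.

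It follows that $g<0$ on $Q$, and in particular at the corners of $\Pi$. If $\tau\not\subseteq Q$, then $z_\tau\notin P$, and the radial deformation of $\tau\setminus\{z_\tau\}$ onto its boundary maps $P\cap\tau$ into itself. Hence $P\cap(\Pi^{(d)}\cup Q)$ deformation retracts onto $P\cap(\Pi^{(d-1)}\cup Q)$ for $d=N,\dots,1$. So $P$ deformation retracts onto $Q$. In the variables $\lambda_ib_i$, the set $P$ is a ridge set. $\square$

**Lemma 4.4.** *Let $G=\mathbb Z$ and $0\le q\le N-1$, or let $G=\mathbb Z/a\mathbb Z$ with $a\ge2$ and $1\le q\le N-3$. Then some box in $\mathbb R^N$ contains a $(q+1)$-layer whose reduced homology is $G$ in degree $q$ and zero in all other degrees.*

*Proof.* We use two operations on a $k$-layer $Q$ in $\Pi$. First, the complex

$$(Q\times\{0\})\cup(\Pi^{(k-1)}\times[0,l])\tag{4.2}$$

is a $k$-layer in $\Pi\times[0,l]$ which deformation retracts onto $Q\times\{0\}$. A box of dimension at most $k$ is a $k$-layer in itself. So (4.2) shows that every box contains a contractible $k$-layer, for every $k\geq1$.

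Second, let $T$ be a contractible $(k+1)$-layer in $\Pi$. Then $Q\subseteq T$, and

$$(T\times\{0,1\})\cup(Q\times[0,1])\tag{4.3}$$

is a $(k+1)$-layer in $\Pi\times[0,1]$. By the Mayer–Vietoris sequence, its reduced homology is that of $Q$ shifted up by one degree.

For $G=\mathbb Z$, start with the boundary of $[0,1]^{q+1}$ and apply (4.2) repeatedly. For $G=\mathbb Z/a\mathbb Z$, operations (4.3) and (4.2) reduce the problem to the case $q=1$, $N=4$.

Let $\Pi_0:=[0,2]\times[0,1]$ and $\Pi:=\Pi_0\times[0,2a]$. Put

$$T_0:=(\Pi_0\times\{0\})\cup(\Pi_0^{(1)}\times[0,2a]),\qquad T_1:=T_0\setminus\big((0,1)^2\times\{0\}\big).$$

Both complexes contain $\Pi^{(1)}$. Vertical projection shows that $T_0$ is contractible and that $T_1$ is homotopy equivalent to the boundary of $[0,1]^2$.

Define a loop $\gamma$ in $\Pi^{(1)}$, starting at $(1,0,0)$, as follows. For $j=0,\dots,a-1$:

- at height $2j$, follow $(1,0),(1,1),(0,1)$, and then rise by one unit;
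- at height $2j+1$, follow $(0,1),(0,0),(1,0)$, and then rise by one unit.

From $(1,0,2a)$, return along the segments through $(2,0,2a)$ and $(2,0,0)$. This loop is simple and represents $a$ times a generator of $H_1(T_1)$.

Remove one edge of $\gamma$, extend the resulting path to a spanning tree of $\Pi^{(1)}$, and restore the edge. We obtain a connected graph $E$ which contains all the vertices and whose only cycle is $\gamma$. The complex

$$Q:=(T_0\times\{0\})\cup(E\times[0,1])\cup(T_1\times\{1\})$$

is a connected $2$-layer in $\Pi\times[0,1]\subset\mathbb R^4$. The Mayer–Vietoris sequence reads

$$0\longrightarrow H_2(Q)\longrightarrow\mathbb Z\xrightarrow{\ a\ }\mathbb Z\longrightarrow H_1(Q)\longrightarrow0.$$

Thus $H_2(Q)=0$ and $H_1(Q)\cong\mathbb Z/a\mathbb Z$. $\square$

We can now state the classification.

**Theorem 4.2.** *Let $(G_q)_{q\ge0}$ be a sequence of finitely generated abelian groups, and let $\sigma\in\{w,p\}$. The following are equivalent:*

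(i) *for some $W_+$-convex $K_1,K_2:X\to W$, $x_0\in X$ and $\varepsilon\in W$, the set $\partial^\sigma_\varepsilon(K_1-K_2)(x_0)$ is of finite type and has reduced homology $(G_q)$;*

(ii) *the same statement holds for $D^\sigma_\varepsilon(K_1,K_2)(x_0)$;*

(iii) *some realizable compact polyhedron has reduced homology $(G_q)$;*

(iv) *$(G_q)$ satisfies $(\mathcal H_N)$, where $N=n(m-1)$.*

*Proof.* By Definition 3.1, (iii) implies (i) and (ii). By Theorem 4.1, each of these implies (iv). Assume (iv), and decompose the groups $G_q$ into cyclic summands. There are finitely many summands, and each is of a type covered by Lemma 4.4. By Lemma 4.3, each is the only reduced homology of some ridge set in $\mathbb R^N$. Repeated use of Lemma 4.2 gives a ridge set with reduced homology $(G_q)$; if all the groups vanish, take $g=-1$. Lemma 4.1 then yields (iii). $\square$

**Remark 4.1.** (i) If $W_+$ and the mappings are semialgebraic, then the sets in Theorem 4.1 are semialgebraic, and hence empty or of finite type [18]. For $\sigma=p$, note that $A\in\partial^p_\varepsilon K(x_0)$ if and only if there is $t>0$ with $\operatorname{dist}(r_A(x),-W_+)\ge t\|r_A(x)\|$ for all $x\in\operatorname{dom}K$.

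(ii) For singular homology, the finite type assumption cannot simply be dropped. Barratt and Milnor [19] found a compact subset of $\mathbb R^3$ with nonzero singular homology in infinitely many degrees. By Theorem 5.1 below, it is homeomorphic to a realizable set when $n\ge4$. On the other hand, the proof of Theorem 4.1 shows that any of these sets which is compact has the Čech cohomology of a compact subset of $\mathbb R^N$.

## 5. Homeomorphism Types of the Approximate Weak and Proper Subdifferentials

In this section, we prescribe the subdifferential up to homeomorphism. The first result places no restriction on the number $m\ge2$ of objectives.

**Theorem 5.1.** *Every nonempty closed subset $Z$ of the unit sphere $\mathbb S^{n-1}$ is homeomorphic to a realizable set.*

*Proof.* For $z\in Z$, let $A(z)$ have first row $z$, last row $(z_j^2-2z_j)_{j\le n}$, and all other rows zero. The set $S:=A(Z)$ is compact and homeomorphic to $Z$.

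Let $A\in\widehat S$ have first row $u$ and last row $c$. By (3.2), its other rows vanish. Taking $x=\xi_j$, we find $z\in Z$ with $u_j\le z_j$ and $c_j\le z_j^2-2z_j$. Since $t\mapsto t^2-2t$ decreases on $(-\infty,1]$, we obtain

$$c_j+2u_j\le u_j^2,\qquad j=1,\dots,n.\tag{5.1}$$

Taking $x=-\xi$, we find $z\in Z$ with $\sum_j u_j\ge\sum_j z_j$ and $\sum_j c_j\ge1-2\sum_j z_j$. Hence

$$1\le\sum_j(c_j+2u_j)\le\|u\|^2.\tag{5.2}$$

Finally, taking $x=u$, we find $z\in Z$ with $\|u\|^2\le\langle z,u\rangle\le\|u\|$. Together with (5.2), this forces $\|u\|=1$ and $u=z$. Equality therefore holds in (5.2), and so in (5.1). Thus $A=A(z)\in S$, and Corollary 3.1 applies. $\square$

**Corollary 5.1.** *Let $m=2$. Every nonempty closed subset of $\mathbb S^d$ is homeomorphic to a realizable set if and only if $d\le n-1$.*

*Proof.* Sufficiency follows from Theorem 5.1. If $d\ge n=N$, then Theorem 4.1 excludes $\mathbb S^d$ itself. $\square$

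For polyhedra, the product $n(m-1)$ again gives the correct order of magnitude.

**Theorem 5.2.** *If $5(k+1)\le N$, then every nonempty compact polyhedron of dimension $k$ is homeomorphic to a realizable set. This conclusion fails if $k+1>N$.*

*Proof.* If $k\geq N$, then Theorem 4.1 excludes $\mathbb S^k$. Suppose that $5(k+1)\le N$. If $m\le3$, then $n\ge2k+2$. The polyhedron embeds in $\mathbb R^{2k+1}$, hence in $\mathbb S^{n-1}$, and Theorem 5.1 applies.

Let $m\ge4$ and $\kappa:=\lfloor(m-1)/3\rfloor$. Then $\kappa\ge(m-1)/5$, so $n\kappa\ge k+1$. Let $\Delta$ be the barycentric subdivision of a triangulation of the polyhedron. Any set of pairwise adjacent vertices of $\Delta$ spans a simplex. Moreover, the vertices can be colored with $k+1$ colors so that adjacent vertices have different colors. We write the color of a vertex $v$ as a pair $(j(v),s(v))$, with $j(v)\le n$ and $s(v)\le\kappa$.

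In the hyperplane $V:=\{y\in W:\sum_i y_i=0\}$, choose independent three-dimensional subspaces $V_1,\dots,V_\kappa$, and identify each with $\mathbb R^3$. Put $u_v:=(1,\theta_v,\theta_v^2)\in V_{s(v)}$, where the real numbers $\theta_v$ are distinct. Any three of these vectors are linearly independent. For a family $t=(t_v)$, define

$$A(t)x:=\sum_vt_v\,x_{j(v)}\,u_v.$$

Identify the points of $|\Delta|$ with their barycentric coordinates, and set $S:=A(|\Delta|)$. The component of $A(t)\xi_j$ in $V_s$ determines the vertex of color $(j,s)$ in the support of $t$, if there is one, and its coefficient. So $S$ is homeomorphic to $|\Delta|$.

Let $A\in\widehat S$. The sum of the coordinates of $Ax$ is at most zero for every $x$, and therefore equals zero. Two comparable vectors of $V$ are equal. Hence

$$\text{for every }x\in X\text{ there is }t'\in|\Delta|\text{ with }Ax=A(t')x.\tag{5.3}$$

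Taking $x=\xi_1,\dots,\xi_n$ shows that $A=A(t)$ for a nonnegative family $t$. Its support contains at most one vertex of each color, and its vertices with a given value of $j(v)$ are pairwise adjacent. Taking $x=\xi$, and adding the first coordinates of the components in $V_1,\dots,V_\kappa$, gives $\sum_vt_v=1$.

Let $j\ne l$, and apply (5.3) to $x=\xi_j+\eta\xi_l$ for all $\eta>0$. Since $\Delta$ is finite, two different values of $\eta$ give points $t'$ with the same support $\tau$. Thus $A\xi_j$ and $A\xi_l$ lie in the span of the vectors $u_v$ with $v\in\tau$ and $j(v)\in\{j,l\}$. Each $V_s$ contains at most two of these vectors. By the independence of any three vectors $u_v$, every vertex $v$ with $t_v>0$ and $j(v)\in\{j,l\}$ belongs to $\tau$.

The vertices in the support of $t$ are therefore pairwise adjacent, and $t\in|\Delta|$. So $\widehat S=S$, and Corollary 3.1 completes the proof. $\square$

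**Remark 5.1.** The groups allowed by $(\mathcal H_N)$ are exactly the reduced homology groups of nonempty compact polyhedra in $\mathbb R^N$. We do not know whether every such polyhedron is homotopy equivalent to a realizable set.

## 6. Applications to Constrained DC and Multiobjective Fractional Programming Problems

The mappings of Lemma 3.1 are modified arbitrarily far from the origin. In this section, we first show that the homology so obtained persists for polynomial data on a ball, and under small uniform perturbations. For $\Psi:X\to W$ and $\rho>0$, consider the problem

$$(Q_A)\qquad\begin{cases}\min\ \big(\Psi(x)-Ax\big)\\ \|x\|\le\rho.\end{cases}$$

Let $E^\sigma(\Psi)$ be the set of all $A$ for which $0$ is an $\varepsilon$-$\sigma$-efficient solution of $(Q_A)$. In other words, it is the $\varepsilon$-$\sigma$-subdifferential at $0$ of the mapping equal to $\Psi$ on the ball and to $+\infty_W$ outside. Theorem 4.1 therefore applies whenever it is of finite type.

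**Theorem 6.1.** *Let $(G_q)$ satisfy $(\mathcal H_N)$, and let $\varepsilon\in\operatorname{int}W_+$. There are $\rho,\eta>0$ and polynomial mappings $F_1,F_2$, both $W_+$-convex on the ball of radius $\rho$, with the following property. If $\|\Psi-(F_1-F_2)\|\le\eta$ on this ball, then $G_q$ is a direct summand of $\widetilde H_q(E^\sigma(\Psi))$ for all $q$ and for $\sigma\in\{w,p\}$.*

*Proof.* Take the polyhedron $S$ of Theorem 4.2(iii) and the corresponding mapping $\Phi=K_1-K_2$. The closed sets

$$S_\rho:=\{A:\Phi(x)-Ax+2\varepsilon\notin-\operatorname{int}W_+\ \text{ for all }\|x\|\le\rho\}$$

decrease to $\partial^w_{2\varepsilon}\Phi(0)=S$ as $\rho\to\infty$. Let $U$ be a bounded open neighborhood of $S$ which retracts onto $S$. By compactness, we can fix $\rho$ so that $S_\rho$ misses the boundary of $U$. Then $S_\rho\cap U$ is open and closed in $S_\rho$. Extending the retraction by a constant shows that $S$ is a retract of $S_\rho$.

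Choose $\eta>0$ such that $\|y\|\le4\eta$ implies $-\varepsilon\le_{W_+}y\le_{W_+}\varepsilon$. Take a polynomial mapping $\Psi_0$ within $\eta$ of $\Phi$ on the ball. For large $\lambda$, both $F_2:=\lambda\|\cdot\|^2e$ and $F_1:=\Psi_0+F_2$ are $W_+$-convex there. For $\Psi$ as in the statement and $\|x\|\le\rho$,

$$\Phi(x)\le_{W_+}\Psi(x)-\Psi(0)+\varepsilon\le_{W_+}\Phi(x)+2\varepsilon.$$

By (2.1),

$$S=\partial^p_0\Phi(0)\subseteq E^p(\Psi)\subseteq E^w(\Psi)\subseteq S_\rho.$$

So $S$ is a retract of $E^\sigma(\Psi)$, and the result follows. $\square$

Finally, let $W_+=\mathbb R^m_+$ in the natural coordinates, and let $e=(1,\dots,1)$. Let $f_i,g_i:X\to\mathbb R$ be convex, with $g_i>0$. Denote by $E$ the set of matrices $A$, with rows $a_1,\dots,a_m$, for which $0$ is a weakly efficient solution of

$$\min_{x\in X}\left\{\frac{f_1(x)-\langle a_1,x\rangle}{g_1(x)},\dots,\frac{f_m(x)-\langle a_m,x\rangle}{g_m(x)}\right\}.$$

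**Corollary 6.1.** *The reduced homology sequences of the sets $E$ of finite type are exactly the sequences satisfying $(\mathcal H_N)$. All of them occur with the common denominator $g_i=1+\|\cdot\|^2$.*

*Proof.* Put $v_i:=f_i(0)/g_i(0)$ and $K:=(f_i-v_ig_i)_{i\le m}$. Multiplying the defining inequalities by $g_i(x)>0$ gives $E=\partial^w_0K(0)$, so Theorem 4.1 applies. Conversely, take $K_1$ from Theorem 4.2(iii), and put $f_i:=1+(K_1)_i$ and $g_i:=1+\|\cdot\|^2$. Then $v_i=1$ and $K=K_1-\|\cdot\|^2e$. Hence $E$ is the prescribed realizable polyhedron. $\square$

## References

[1] J.E. Martínez-Legaz, A. Seeger, A formula on the approximate subdifferential of the difference of two convex functions, Bull. Aust. Math. Soc. 45 (1992), 37-42.

[2] M. El Maghri, M. Laghdir, Pareto subdifferential calculus for convex vector mappings and applications to vector optimization, SIAM J. Optim. 19 (2008), 1970-1994.

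[3] M. El Maghri, Pareto-Fenchel ε-subdifferential sum rule and ε-efficiency, Optim. Lett. 6 (2012), 763-781.

[4] M. El Maghri, (ε-)Efficiency in difference vector optimization, J. Global Optim. 61 (2015), 803-812.

[5] M. El Maghri, H. Sellak, ε-optimality in reverse convex optimization, arXiv:2506.00638, 2025.

[6] A. Ammar, M. Laghdir, A. Ed-dahdah, M. Hanine, Approximate subdifferential of the difference of two vector convex mappings, Mathematics 11 (2023), 2718.

[7] A. Ed-dahdah, M. Laghdir, M. Mabrouk, A. Ammar, Approximate weak and proper subdifferentials of the difference of two vector convex mappings and applications, J. Appl. Numer. Optim. 7 (2025), 69-83.

[8] P.H. Naccache, Connectedness of the set of nondominated outcomes in multicriteria optimization, J. Optim. Theory Appl. 25 (1978), 459-467.

[9] A.R. Warburton, Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, J. Optim. Theory Appl. 40 (1983), 537-557.

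[10] A. Lovison, F. Pecci, Hierarchical stratification of Pareto sets, arXiv:1407.1755, 2014.

[11] J.E. Goodman, R. Pollack, Foundations of a theory of convexity on affine Grassmann manifolds, Mathematika 42 (1995), 305-328.

[12] O. Cheong, X. Goaoc, A.F. Holmsen, The topology of the set of line transversals, arXiv:2205.14681, 2022.

[13] H. Jiang, M. Tancer, Non-acyclic spaces of line transversals, arXiv:2606.23193, 2026.

[14] C. Gerth, P. Weidner, Nonconvex separation theorems and some applications in vector optimization, J. Optim. Theory Appl. 67 (1990), 297-320.

[15] G. Kalai, Enumeration of Q-acyclic simplicial complexes, Israel J. Math. 45 (1983), 337-351.

[16] A.M. Duval, C.J. Klivans, J.L. Martin, Cellular spanning trees and Laplacians of cubical complexes, Adv. Appl. Math. 46 (2011), 247-274.

[17] E.H. Spanier, Algebraic Topology, McGraw-Hill, New York, 1966.

[18] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

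[19] M.G. Barratt, J. Milnor, An example of anomalous singular homology, Proc. Amer. Math. Soc. 13 (1962), 293-297.
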